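# Exact Distributionally Robust Performative Optimization at the Optimal Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust performative optimization protects a decision against errors in the model of the distribution it induces. For convex-concave losses, Jia, Wang, Dong and Hanasusanto prove that repeated robust risk minimization converges when $\epsilon(\beta+4D)<\min\{2\tau,\gamma\}$. Here $\epsilon$ is the sensitivity, $\beta$ the smoothness, $\gamma$ the strong convexity and $D$ the support diameter. The parameter $\tau$ weights an artificial regularizer, which changes the problem and cannot be sent to zero under their condition. Under the same structural assumptions, we solve the unregularized problem whenever $q=\epsilon\beta/\gamma<1$. Our algorithm reaches fixed-point residual $\Delta$ with $O(\log^2(1/\Delta)/\log(1/q))$ deployments as $\Delta\to0$, in any dimension. We prove a matching lower bound, valid also for randomized algorithms, and show that the threshold $1$ cannot be raised. For almost every ambiguity radius, the same algorithm needs at most $(1+o(1))\log(1/\Delta)/\log(1/q)$ deployments, which is the rate guaranteed for non-robust retraining.

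## 1 Introduction

Prices change demand, and credit scores change the behavior of applicants. In such *performative* problems, a natural goal is a stable decision, one that is optimal for the distribution it creates. Retraining finds one at the linear rate $q=\epsilon\beta/\gamma$ whenever $q<1$ [13].

Usually the distribution is known only through an imperfect reference model. Jia et al. [10] therefore minimize the worst-case risk over a Wasserstein ball around the reference. Their main theorem proves convergence of repeated robust risk minimization (RRRM) for three models. Two have specially structured quadratic losses. The third, which is our subject, covers general convex-concave losses on a 2-Wasserstein ball. There they add a term $\tau\lambda^2$ in the dual multiplier $\lambda$ and obtain the contraction factor
$$\epsilon\kappa,\qquad \kappa=\frac{\beta+4D}{\min\{2\tau,\gamma\}}.\tag{1}$$
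The condition $\epsilon\kappa<1$ forces $\tau>\epsilon(\beta+4D)/2$, so the limit is stable only for a modified problem. If $4\epsilon D\ge\gamma$, no choice of $\tau$ is covered.

We remove both restrictions. Our contributions are as follows.

1. **Exact Stability at the Non-Robust Threshold:** We compute robust stable points to any accuracy, with $\tau=0$, whenever $q<1$. The support diameter and the radius enter the deployment count only through logarithms.
2. **Optimal Deployment Complexity:** The worst-case cost is $\Theta(\log^2(1/\Delta)/\log(1/q))$ as $\Delta\to0$. For almost every radius it drops to $(1+o(1))\log(1/\Delta)/\log(1/q)$ or less. In this asymptotic sense, $\kappa$ in (1) is replaced by $\beta/\gamma$.
3. **Sharper Constants:** For RRRM itself, we reduce $\kappa$ to $\beta/\gamma+D/\sqrt{2\gamma\tau}$. For exact stable points, we give a suboptimality bound of second order in $\epsilon$ with no regularization error.

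### 1.1 Related Work

**Performative Prediction:** The contraction argument for retraining is due to Perdomo et al. [13]. Anagnostides et al. [1] prove PPAD-hardness and exponential query lower bounds just above $q=1$. Farina and Perdomo [7] find stable *mixtures* for arbitrary distribution maps with $\widetilde O(d\log(1/\Delta))$ deployments, and collapse them to a single decision when $q\le1$. The collapse needs strong convexity in all decision variables, which the robust dual problem lacks in $\lambda$. Wang et al. [16] analyze dual ascent for decision-dependent linear constraints under conditions stronger than $q<1$.

**Distributionally Robust Optimization:** We rely on Wasserstein duality [3] and on the fixed-penalty surrogate studied by Sinha et al. [14]. Xue and Sun [17] treat performative optimality under Kullback–Leibler ambiguity.

**Fixed-Point Computation:** Our local step is a finite-difference variant of Chan's approximate Newton method for coupled systems [4]. We analyze it for maps that are only Lipschitz. Our lower bound uses chains that reveal one coordinate per query, as in [11, 12]. It forces a nested search, in the spirit of the $\log^2$ bound for planar Tarski fixed points [5].

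The closest work besides [10] is that of Wang, Wang and Johansson [15]. They replace the Wasserstein constraint by a prescribed penalty and prove linear convergence to a stable point of the penalized problem. That point need not be stable for a given radius. Finding the penalty that matches the radius, while the distribution reacts, is the difficulty resolved here.

### 1.2 Notation and Terminology

Norms are Euclidean, $\Pi_\Theta$ is the projection onto $\Theta$, $s_+=\max\{s,0\}$, and $[n]=\{1,\dots,n\}$. We write $W_p$ for the $p$-Wasserstein distance and $\mathbb E_\eta$ for the expectation over $v\sim\hat{\mathbb P}(\eta)$.

## 2 Preliminaries

Each decision $\eta$ in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$ induces a finitely supported reference distribution $\hat{\mathbb P}(\eta)$ on $\mathcal Z\subseteq\mathbb R^m$. We use the assumptions of [10, Theorem 1, Model 3], with positive constants.

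- **(A1)** $\mathcal Z$ is nonempty, closed and convex, with diameter at most $D$. Each $\ell(\cdot,\theta)$ is real-valued, concave and upper semicontinuous on $\mathcal Z$.
- **(A2)** Each $\ell(z,\cdot)$ is differentiable and $\gamma$-strongly convex, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$.
- **(A3)** $W_1(\hat{\mathbb P}(\eta),\hat{\mathbb P}(\eta'))\le\epsilon\|\eta-\eta'\|$ for all $\eta,\eta'\in\Theta$.

**Definition 1 (Robust stability).** For a radius $\rho>0$, let
$$J_\eta(\theta)=\sup_{W_2(\mathbb Q,\hat{\mathbb P}(\eta))\le\rho}\mathbb E_{\mathbb Q}\,\ell(z,\theta),\qquad G(\eta)=\arg\min_{\theta\in\Theta}J_\eta(\theta),\qquad r(\eta)=\|G(\eta)-\eta\|,$$
where $\mathbb Q$ ranges over distributions on $\mathcal Z$. We call $\eta$ *stable* if $r(\eta)=0$ and *$\Delta$-stable* if $r(\eta)\le\Delta$.

**Definition 2 (Deployment).** Deploying $\eta$ reveals $\hat{\mathbb P}(\eta)$. This is the only access to the distribution map. All other problem data are known.

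As in [10], we assume that decision-independent convex programs are solved exactly. One RRRM iteration costs one deployment.

## 3 Calibrated Robust Risk Minimization Algorithm

### 3.1 The Model and Its Penalized Reformulation

For $\lambda\ge0$ and $v\in\mathcal Z$, let
$$g_\lambda(v,\theta)=\max_{z\in\mathcal Z}\ \ell(z,\theta)-\lambda\|z-v\|^2 .$$
For $\lambda>0$ the maximizer is unique, and we write it as $v+u_\lambda(v,\theta)$. The loss is upper semicontinuous and integrable under the reference, so strong duality [3, Theorem 1] gives
$$J_\eta(\theta)=\inf_{\lambda\ge0}\ \lambda\rho^2+\mathbb E_\eta\, g_\lambda(v,\theta).\tag{2}$$
RRRM adds $\tau\lambda^2$ to (2) and minimizes over $(\theta,\lambda)$. We instead freeze $\lambda$ and define
$$\Phi_\lambda(\eta)=\arg\min_{\theta\in\Theta}\mathbb E_\eta\, g_\lambda(v,\theta),\qquad h_\lambda(\eta)=\mathbb E_\eta\|u_\lambda(v,\Phi_\lambda(\eta))\|^2-\rho^2 .$$
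For $\lambda>0$, the quantity $h_\lambda$ measures how far the adversary exceeds its transport budget. The point $\theta^\circ=\Phi_0(\eta)$ does not depend on $\eta$.

Appendix A shows that $\Phi_\lambda$ is $q$-Lipschitz. When $q<1$ it therefore has a unique fixed point $\theta_\lambda$, and this point is stable if
$$H(\lambda):=h_\lambda(\theta_\lambda)=0.$$
The function $H$ is locally Lipschitz, so we can search for a sign change without any monotonicity.

**Units.** Measure $z$ in units of $D$, $\theta$ in units of $R=\beta D/\gamma$, and $\ell$ in units of $\gamma R^2$. Then $\beta=\gamma=D=1$ and $\epsilon=q$. The algorithm and Theorem 1 use these units.

Fix a power of two $\bar\lambda\ge1$ such that
$$\sup_{v\in\mathcal Z}\|u_{\bar\lambda}(v,\theta^\circ)\|+\frac1{2\bar\lambda}<\rho .\tag{3}$$
One always exists by Lemma A.3. If $\ell(\cdot,\theta^\circ)$ has oscillation at most $\Omega$, any power of two above $\max\{1,1/\rho,2\Omega/\rho^2\}$ works.

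**Procedure Search$(j)$.** Put $w=2^{-j}$. To *evaluate* a multiplier $\lambda$, start at $\theta^\circ$ and apply $\Phi_\lambda$ exactly $\lceil 3j/\log_2(1/q)\rceil$ times. Call the result $\hat\theta_\lambda$, deploy it, and record $\hat h_\lambda=h_\lambda(\hat\theta_\lambda)$.

Evaluate $\bar\lambda$ and set $[a,b]=[0,\bar\lambda]$. While $b-a>w$, evaluate the midpoint $\lambda$. Set $a=\lambda$ if $\hat h_\lambda>0$, and $b=\lambda$ otherwise.

**Algorithm 1.** Given $\Delta\in(0,1/2]$, let $L=\big\lceil\log_2\frac{\bar\lambda}{(1-q)\Delta}\big\rceil$.

1. Deploy $\theta^\circ$, and return it if it is stable.
2. Run Search$(\lceil L^{1/3}\rceil)$. If $a=0$, go to Step 4. Otherwise set
$$\sigma=(\hat h_b-\hat h_a)/w<0,\qquad \xi=(\hat\theta_b-\hat\theta_a)/w,\qquad(\lambda,\eta)=(b,\hat\theta_b).$$
3. Repeat the following at most $\lceil2L/\log_2(1/q)\rceil$ times, as long as $\lambda>0$. Deploy $\eta$, and return it if $r(\eta)\le\Delta$. Otherwise put $\nu=-h_\lambda(\eta)/\sigma$ and update
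$$(\lambda,\eta)\leftarrow\big(\lambda+\nu,\ \Pi_\Theta(\Phi_\lambda(\eta)+\nu\xi)\big).$$
4. Run Search$(4L+12)$ and return $\hat\theta_b$.

The correction $\nu\xi$ moves the decision along the curve $\lambda\mapsto\theta_\lambda$, so that changing the multiplier preserves the progress made by retraining.

### 3.2 Convergence Analysis

**Theorem 1.** *Assume (A1)–(A3) and $q=\epsilon\beta/\gamma<1$. Then a stable point exists, and the following hold.*

*(a) For every $\rho>0$, Algorithm 1 returns a $\Delta$-stable point after*
$$O\Big(L+\frac{L^2}{\log(1/q)}\Big)$$
*deployments. The implied constant is absolute.*

*(b) Fix $\Theta,\mathcal Z,\ell$ and $\hat{\mathbb P}(\cdot)$. For Lebesgue-almost every $\rho>0$, as $\Delta\to0$, Algorithm 1 stops after at most*
$$(1+o(1))\,\frac{\log(1/\Delta)}{\log(1/q)}$$
*deployments, and its output lies within $O(\Delta)$ of a stable point. In this part, the $o(1)$ and $O(\Delta)$ terms depend on the instance.*

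The next result shows that the squared logarithm, the threshold and the departure from unregularized RRRM are all necessary.

**Theorem 2.** *Consider instances of (A1)–(A3) with $\beta=\gamma=1$, $\epsilon=q$, a quadratic loss and one reference scenario. The following hold with $\rho$, $D$ and $\bar\lambda$ depending only on $q$.*

*(a) Let $q\in(0,1)$, and let $\Delta$ be small enough in terms of $q$. Every algorithm, possibly randomized, that makes at most*
$$\frac{\ln^2(1/\Delta)}{40\ln(1/q)}$$
*deployments fails to return a $\Delta$-stable point with probability at least $1/2$ on some instance. The dimension is polynomial in $1/\Delta$.*

*(b) Let $q>1$ and fix $d\ge4$. Every deterministic algorithm needs $\Omega(\Delta^{-(d-3)})$ deployments in the worst case.*

*(c) For every $q>0$, there is an instance on which the iteration $\theta_{t+1}=G(\theta_t)$ enters a 2-cycle from every non-stable start. There is also an instance with a continuum of stable points.*

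Passing between the units of Theorems 1 and 2 changes $\Delta$ by a factor depending only on $q$. Their parts (a) therefore match up to an absolute constant as $\Delta\to0$. Theorem 2(b) transfers the non-robust hardness of [1, 9] to a positive radius.

Our estimates also strictly improve (1) for the original algorithm.

**Proposition 1.** *Under (A1)–(A3), for every $\tau>0$, the RRRM update of $\theta$ is Lipschitz with constant $\epsilon\big(\beta/\gamma+D/\sqrt{2\gamma\tau}\big)$.*

### 3.3 Suboptimality Guarantees

**Theorem 3.** *Assume (A1)–(A3), and let $\ell$ be $L_z$-Lipschitz in $z$ and $L_\theta$-Lipschitz in $\theta$. Every $\Delta$-stable $\eta$ satisfies*
$$J_\eta(\eta)-\inf_{\theta\in\Theta}J_\theta(\theta)\le\frac{\epsilon^2L_z^2}{2\gamma}+(L_\theta+\epsilon L_z)\Delta .$$

The corresponding bound in [10, Theorem 2(c)] has a term of first order in $\epsilon$ and a regularization error that persists at $\epsilon=0$. Our proof uses the comparison argument of [10, 13], now applied to the exact objective.

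## 4 Concluding Remarks

For convex-concave losses, 2-Wasserstein robustness leaves the sensitivity threshold of performative optimization unchanged. It costs one extra logarithmic factor in the worst case, and for almost every radius the non-robust rate is recovered. We do not settle the boundary case $q=1$ or treat sampling error. The guarantees of [10] for its two structured quadratic models are unchanged.

# Technical Appendices

## A Auxiliary Lemmas

Integrating (A2) along a segment shows that
$$\ell(\cdot,\theta)-\ell(\cdot,\theta')\ \text{ is }\ \beta\|\theta-\theta'\|\text{-Lipschitz on }\mathcal Z.\tag{4}$$
Hence the functions $\ell(z,\cdot)$ are equicontinuous, and $g_\lambda$ and $J_\eta$ are continuous in $\theta$. Also, $g_\lambda$ is nonincreasing and $D^2$-Lipschitz in $\lambda$.

The function $g_\lambda(v,\theta)-\frac\gamma2\|\theta\|^2$ is jointly convex in $(\theta,\lambda)$, being a supremum of convex functions. By (2), $J_\eta$ is finite and $\gamma$-strongly convex. Thus $\Phi_\lambda$ and $G$ are well defined. We often use quadratic growth: on a convex set, a $\gamma$-strongly convex function exceeds its minimum by at least $\gamma/2$ times the squared distance to its minimizer.

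**Lemma A.1.** *Let $v,v'\in\mathcal Z$ and $\theta,\theta'\in\Theta$.*

*(a) For $\lambda,\lambda'>0$,*
$$\|u_\lambda(v,\theta)-u_{\lambda'}(v',\theta')\|\le\|v-v'\|+\frac{\beta}{2\lambda}\|\theta-\theta'\|+\frac D\lambda|\lambda-\lambda'|.$$

*(b) For $\lambda>0$, we have $\nabla_vg_\lambda=2\lambda u_\lambda$, $\ \partial_\lambda g_\lambda=-\|u_\lambda\|^2$, and $2\lambda\|u_\lambda\|^2\le\ell(v+u_\lambda,\theta)-\ell(v,\theta)$.*

*(c) For $\lambda,\lambda'\ge0$, the function $g_\lambda(\cdot,\theta)-g_{\lambda'}(\cdot,\theta')$ is $(\beta\|\theta-\theta'\|+2D|\lambda-\lambda'|)$-Lipschitz on $\mathcal Z$.*

*Proof.* Write $u,u'$ for the two displacements, and put $z=v+u$ and $z'=v'+u'$. Optimality of $z$ gives
$$\ell(y,\theta)-\ell(z,\theta)\le2\lambda\langle u,y-z\rangle\qquad\forall y\in\mathcal Z.$$
Taking $y=v$ gives the inequality in (b). Now take $y=z'$, add the symmetric inequality, and use (4):
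$$2\langle\lambda u-\lambda'u',z-z'\rangle\le\beta\|\theta-\theta'\|\,\|z-z'\|.$$
We vary one argument at a time.

- If only $v$ varies, then $\langle u-u',u-u'+v-v'\rangle\le0$, so $\|u-u'\|\le\|v-v'\|$.
- If only $\theta$ varies, then $2\lambda\|u-u'\|\le\beta\|\theta-\theta'\|$.
- If only $\lambda$ varies, put $\pi=\lambda u-\lambda'u'$. Then $\langle\pi,u-u'\rangle\le0$ and $\pi-\lambda(u-u')=(\lambda-\lambda')u'$. Squaring gives $\|\pi\|^2+\lambda^2\|u-u'\|^2\le D^2|\lambda-\lambda'|^2$.

This proves (a). The first identity in (b) is the gradient formula for a Moreau envelope [2, Chapter 12]. The second holds because $-\|u_\lambda\|^2$ is a continuous selection of subgradients of the convex function $\lambda\mapsto g_\lambda$.

For positive multipliers, the last two bullets bound the gradient of the difference in (c). Zero multipliers follow by continuity. ∎

**Lemma A.2.** *Let $\tau\ge0$, and let $\mathcal C\subseteq\Theta\times\mathbb R_+$ be convex. Suppose $(\theta,\lambda)$ minimizes $\lambda\rho^2+\tau\lambda^2+\mathbb E_\eta g_\lambda(v,\theta)$ on $\mathcal C$, and $(\theta',\lambda')$ does so for $\eta'$. Then*
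$$\gamma\|\theta-\theta'\|^2+2\tau|\lambda-\lambda'|^2\le\epsilon\|\eta-\eta'\|\big(\beta\|\theta-\theta'\|+2D|\lambda-\lambda'|\big).$$

*Proof.* Adding the two quadratic growth inequalities bounds the left side by
$$(\mathbb E_\eta-\mathbb E_{\eta'})\,[g_{\lambda'}(v,\theta')-g_\lambda(v,\theta)].$$
Apply Lemma A.1(c) and (A3). ∎

From here through Section B.1, we use the units $\beta=\gamma=D=1$ and assume $\epsilon=q<1$. If $\rho\ge1$, then $G\equiv\theta^\circ$ and the algorithm stops in Step 1. We may thus assume $\rho<1$, so that $|h_\lambda|\le1$. Put $C_\lambda=2+1/\lambda$.

**Lemma A.3.** *Let $0<\lambda\le\lambda'$ and $\delta=(\lambda'-\lambda)/\lambda$.*

*(a) $\|\Phi_\lambda(\eta)-\theta^\circ\|\le\min\{1,\sqrt\lambda\}$.*

*(b) $\|\Phi_\lambda(\eta)-\Phi_{\lambda'}(\eta')\|\le q\|\eta-\eta'\|+\delta$ and $|h_\lambda(\eta)-h_{\lambda'}(\eta')|\le C_\lambda(q\|\eta-\eta'\|+\delta)$.*

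*(c) $\|\theta_\lambda-\theta_{\lambda'}\|\le\delta/(1-q)$ and $|H(\lambda)-H(\lambda')|\le C_\lambda\delta/(1-q)$.*

*(d) A multiplier $\bar\lambda$ satisfying (3) exists, and $h_{\bar\lambda}(\eta)<0$ for every $\eta$.*

*Proof.* (a) Put $\theta=\Phi_\lambda(\eta)$. Quadratic growth gives
$$\|\theta-\theta^\circ\|^2\le\mathbb E_\eta\big[g_\lambda(v,\theta^\circ)-g_\lambda(v,\theta)+g_0(v,\theta)-g_0(v,\theta^\circ)\big].$$
The right side is at most $\lambda$, since $0\le g_0-g_\lambda\le\lambda$. It is also at most the oscillation of $\ell(\cdot,\theta^\circ)-\ell(\cdot,\theta)$, which is at most $\|\theta-\theta^\circ\|$ by (4).

(b) Lemma A.2 with $\mathcal C=\Theta\times\{\lambda\}$ shows that $\Phi_\lambda$ is $q$-Lipschitz. By Lemma A.1(a), $\|u_s\|^2$ is $(1/s)$-Lipschitz in $\theta$. Hence $g_\lambda-g_{\lambda'}=\int_\lambda^{\lambda'}\|u_s\|^2\,ds$ is $\delta$-Lipschitz in $\theta$. Adding the two quadratic growth inequalities then gives $\|\Phi_\lambda(\eta')-\Phi_{\lambda'}(\eta')\|\le\delta$.

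For $h$, change the distribution, the decision and the multiplier in that order. By Lemma A.1(a) and $\|u\|\le1$, these changes contribute at most $2q\|\eta-\eta'\|$, $(q\|\eta-\eta'\|+\delta)/\lambda$ and $2\delta$.

(c) Apply (b) with $\eta=\theta_\lambda$ and $\eta'=\theta_{\lambda'}$.

(d) Lemma A.1(b) gives
$$\|u_\lambda(v,\theta^\circ)\|^2\le\frac{\max_z\ell(z,\theta^\circ)-\ell(v,\theta^\circ)}{2\lambda}.$$
This justifies the explicit choice stated after (3). In general, the 1-Lipschitz functions $u_\lambda(\cdot,\theta^\circ)$ tend to zero pointwise on a compact set, hence uniformly, so $\bar\lambda$ exists. Finally, (3), part (a) and Lemma A.1(a) give $\|u_{\bar\lambda}(v,\Phi_{\bar\lambda}(\eta))\|<\rho$. ∎

**Lemma A.4.** *Let $\psi_\eta(\lambda)=\lambda\rho^2+\min_{\theta\in\Theta}\mathbb E_\eta g_\lambda(v,\theta)$ for $\lambda\ge0$.*

*(a) $\psi_\eta$ is convex and continuous, and $\psi_\eta'(\lambda)=-h_\lambda(\eta)$ for $\lambda>0$. It has a minimizer $\lambda(\eta)\in[0,\bar\lambda]$.*

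*(b) $\frac12\|\Phi_\lambda(\eta)-G(\eta)\|^2\le\psi_\eta(\lambda)-\min\psi_\eta$ for $\lambda\ge0$. In particular, if $\lambda>0$ and $h_\lambda(\eta)\le0$, then*
$$r(\eta)\le\|\Phi_\lambda(\eta)-\eta\|+\sqrt{2\lambda|h_\lambda(\eta)|}.\tag{5}$$

*(c) $G$ is continuous and has a fixed point.*

*Proof.* (a) Partial minimization preserves convexity, and $\psi_\eta$ is Lipschitz. The function $s\mapsto s\rho^2+\mathbb E_\eta g_s(v,\Phi_\lambda(\eta))$ lies above $\psi_\eta$, touches it at $s=\lambda$, and has derivative $-h_\lambda(\eta)$ there. Every subgradient of $\psi_\eta$ at $\lambda$ must equal this derivative. Since $\psi_\eta'(\bar\lambda)>0$, a minimizer exists in $[0,\bar\lambda]$.

(b) By (2), $J_\eta(\Phi_\lambda(\eta))\le\psi_\eta(\lambda)$ and $\min J_\eta=\min\psi_\eta$. Quadratic growth gives the first claim. If $\psi_\eta'(\lambda)\ge0$, convexity gives $\psi_\eta(\lambda)-\min\psi_\eta\le\lambda\psi_\eta'(\lambda)$, which yields (5).

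(c) By (b), $G(\eta)=\Phi_{\lambda(\eta)}(\eta)$. Put $X=\|G(\eta)-G(\eta')\|$. Lemma A.2 with $\tau=0$ gives $X^2\le q\|\eta-\eta'\|(X+2\bar\lambda)$, so $G$ is continuous. By Lemma A.3(a), its values lie in the compact convex set $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le1\}$. Brouwer's theorem [8] applies. ∎

## B Deferred Proofs Related to Convergence

### B.1 Proof of Theorem 1

Existence is Lemma A.4(c). Every multiplier evaluated in Search is at least $w$, so Lemma A.3 gives
$$\|\hat\theta_\lambda-\theta_\lambda\|\le w^3,\qquad\|\Phi_\lambda(\hat\theta_\lambda)-\hat\theta_\lambda\|\le2w^3,\qquad|\hat h_\lambda-H(\lambda)|\le3w^2.\tag{6}$$
At termination, $b-a=w$ and $\hat h_b\le0$. If $a>0$, then also $\hat h_a>0$, and therefore
$$|\hat h_b|\le\hat h_a-\hat h_b\le6w^2+\frac{C_aw}{(1-q)a}.\tag{7}$$

**Part (a).** If $b\le\sqrt w$, then $b|\hat h_b|\le\sqrt w$. Otherwise $a\ge w$, so $b\le2a$ and $C_a\le4/\sqrt w$. In this case (7) gives $b|\hat h_b|\le14\bar\lambda\sqrt w/(1-q)$. In both cases, (5) and (6) imply
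$$r(\hat\theta_b)\le2w^3+\sqrt{\frac{28\bar\lambda}{1-q}}\;w^{1/4}\le8\sqrt{\frac{\bar\lambda}{1-q}}\;w^{1/4}.$$
For $w=2^{-4L-12}$ this is at most $\Delta$. Outputs of Steps 1 and 3 are $\Delta$-stable by construction.

Search$(j)$ uses at most $(j+\log_2\bar\lambda+1)(2+3j/\log_2(1/q))$ deployments. Since $\log_2\bar\lambda\le L$, the stated count follows.

**Part (b).** The maps $B=H+\rho^2$ and $\lambda\mapsto\theta_\lambda$ are locally Lipschitz on $(0,\infty)$ and do not depend on $\rho$. Let $E$ be the set where either map is not differentiable or $B'=0$.

A locally Lipschitz function of one variable is differentiable almost everywhere. If it is real-valued, it maps null sets, and also the set where its derivative vanishes, to null sets [6, Chapter 3]. Hence $B(E)$ is null, and it suffices to treat $\rho^2\notin B(E)$.

If $\theta^\circ$ is stable, we are done. Assume $r(\theta^\circ)>0$. Constants below may depend on the instance.

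*(i) Small multipliers are excluded.* There is $a_0\in(0,1)$ with the following property. If $0\le\lambda\le a_0$ and $\|\Phi_\lambda(\eta)-\eta\|\le a_0$, then $\lambda$ does not minimize $\psi_\eta$, and $h_\lambda(\eta)>0$ when $\lambda>0$.

Indeed, a violation gives $r(\eta)\le a_0+\sqrt{2a_0}$ by Lemma A.4(b), and $\|\eta-\theta^\circ\|\le a_0+\sqrt{a_0}$ by Lemma A.3(a). For small $a_0$, this contradicts the continuity of $r$.

Thus $H(a_0)>0>H(\bar\lambda)$. Each zero of $H$ has nonzero derivative and is therefore isolated. So the zero set $\Lambda$ of $H$ in $[a_0,\bar\lambda]$ is nonempty and finite. By compactness, there is $c>0$ with
$$|H(\lambda)|\ge c\operatorname{dist}(\lambda,\Lambda)\qquad\forall\lambda\in[a_0,\bar\lambda].\tag{8}$$
By (5), $\theta_{\lambda^*}$ is stable for each $\lambda^*\in\Lambda$.

*(ii) The residual controls the distance.* Suppose $r(\eta)\le a_0$, and let $\lambda=\lambda(\eta)$, so that $G(\eta)=\Phi_\lambda(\eta)$. By (i), $\lambda>a_0$, and hence $h_\lambda(\eta)=0$. Contraction gives $\|\eta-\theta_\lambda\|\le r(\eta)/(1-q)$, so $|H(\lambda)|=O(r(\eta))$. By (8) and Lemma A.3(c), $\eta$ lies within $O(r(\eta))$ of a stable point. This proves the claim about the output.

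*(iii) The distance controls the residual.* Fix $\lambda^*\in\Lambda$ and $\theta^*=\theta_{\lambda^*}$. For $s$ near $\lambda^*$, put $x=|s-\lambda^*|$ and $y=|h_s(\theta^*)|$. Convexity gives $\psi_{\theta^*}(s)-\psi_{\theta^*}(\lambda^*)\le xy$. By Lemma A.4(b) and contraction,
$$\|\theta_s-\theta^*\|\le\frac{\|\Phi_s(\theta^*)-\theta^*\|}{1-q}\le\frac{\sqrt{2xy}}{1-q}.$$
It follows that $cx\le|H(s)|\le y+O(\sqrt{xy})$. This forces $y\ge c'x$ for some $c'>0$.

The function $s\mapsto h_s(\theta^*)$ is nonincreasing and vanishes at $\lambda^*$. Near $\lambda^*$, it differs from $h_s(\eta)$ by $O(\|\eta-\theta^*\|)$. So for $\eta$ near $\theta^*$, the continuous function $s\mapsto h_s(\eta)$ has a zero within $O(\|\eta-\theta^*\|)$ of $\lambda^*$. At this zero $G(\eta)=\Phi_s(\eta)$, and Lemma A.3(b) yields
$$r(\eta)=O(\|\eta-\theta^*\|).\tag{9}$$

*(iv) Step 2 estimates the derivatives.* This step costs $O(L^{2/3})$ deployments, and its width $w$ tends to zero with $\Delta$. By (i) and (6), eventually $b>a_0$ and $a>a_0/2$. Then (6)–(8) place $a$ and $b$ within $O(w)$ of some $\lambda^*\in\Lambda$. Since $b-a=w$, differentiability at $\lambda^*$ and (6) give
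$$\sigma=H'(\lambda^*)+o(1),\qquad\xi=\frac{d\theta_\lambda}{d\lambda}\Big|_{\lambda^*}+o(1).$$
The root may vary with $\Delta$, but all estimates are uniform because $\Lambda$ is finite.

*(v) Step 3 has rate $q+o(1)$.* Fix $\omega\in(0,1)$. There is a neighborhood $U\subset(a_0/2,\infty)$ of $\lambda^*$ such that, for all small $\Delta$ and all $s\in U$,
$$|H(s)-\sigma(s-\lambda^*)|\le\omega|s-\lambda^*|,\qquad\|\theta_s-\theta^*-(s-\lambda^*)\xi\|\le\omega|s-\lambda^*|.\tag{10}$$
For the current state $(\lambda,\eta)$, put
$$x=|\lambda-\lambda^*|,\qquad e=\|\eta-\theta_\lambda\|,\qquad \mathcal E=e+\sqrt\omega\,x.$$
A superscript $+$ denotes the next state. If $\lambda\in U$, then
$$x^+=\frac{|\sigma(\lambda-\lambda^*)-h_\lambda(\eta)|}{|\sigma|}\le K(\omega x+e),$$
with $K$ independent of $\omega$ and $\Delta$. Thus $\lambda,\lambda^+\in U$ whenever $\mathcal E$ is below a threshold independent of $\Delta$. In that case, nonexpansiveness of the projection and (10) give
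$$e^+\le\|\Phi_\lambda(\eta)-\theta_\lambda\|+\|\theta_\lambda+\nu\xi-\theta_{\lambda^+}\|\le qe+\omega(x+x^+).$$
Combining the two estimates,
$$\mathcal E^+\le qe+\omega x+2K\sqrt\omega\,(\omega x+e)\le\big(q+(2K+1)\sqrt\omega\big)\,\mathcal E .$$

Given $q'\in(q,\sqrt q)$, choose $\omega$ so that this factor is at most $q'$. Initially $\mathcal E=O(w)$, so for small $\Delta$ the estimate applies in every round. Also $\|\eta-\theta^*\|=O(\mathcal E/\sqrt\omega)$. By (9), Step 3 returns within $\log(1/\Delta)/\log(1/q')+O(1)$ rounds. This is below its cap because $q'<\sqrt q$. Letting $q'\downarrow q$ completes the proof. ∎

### B.2 Proof of Proposition 1

Apply Lemma A.2 on $\Theta\times\mathbb R_+$. Write $X=\|\theta-\theta'\|$, $Y=|\lambda-\lambda'|$ and $S=\epsilon\|\eta-\eta'\|$. Then
$$\gamma X^2\le\beta SX+2DSY-2\tau Y^2\le\beta SX+\frac{D^2S^2}{2\tau}.$$
Solving this quadratic inequality gives
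$$X\le S\,\frac{\beta+\sqrt{\beta^2+2\gamma D^2/\tau}}{2\gamma}\le S\Big(\frac\beta\gamma+\frac D{\sqrt{2\gamma\tau}}\Big).\qquad∎$$

## C Deferred Proofs Related to Lower Bounds

A fixed transport budget can amplify a weak response of the reference distribution into a strong response of one decision coordinate. The next lemma makes this precise.

**Lemma C.1.** *For $0\le p'<q$ there is $A=A(p',q)\ge4$ with the following property. Let $Y$ be a nonempty closed convex subset of a Euclidean unit ball, and let $\Theta=[1,2]\times Y$. There are a support $\mathcal Z$, a quadratic loss and a map $V:\Theta\to\mathcal Z$ such that:*

- *(A1) and (A2) hold with $\beta=\gamma=1$ and $D=4A$, and $|\ell|=O(A^5)$;*
- *for every $F=(f,c):\Theta\to\Theta$ with $f$ 4-Lipschitz and $c$ $p'$-Lipschitz, the map $\hat{\mathbb P}(\eta)=\delta_{V(F(\eta))}$ satisfies (A3) with $\epsilon=q$, and $G=F$ at radius $\rho=A$.*

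*Proof.* Write $\theta=(x,y)$ and $z=(z_1,z_2,z_3)$, where $z_1,z_2$ are scalars and $z_3$ has the dimension of $y$. Let $\mathcal Z$ be the ball of radius $2A$ around the origin, and set
$$\ell(z,\theta)=\tfrac12(x^2+\|y\|^2)+(A-x)z_1-\tfrac12A^3z_2^2-y^\top z_3 .$$
The first claim is immediate. For $\theta\in\Theta$, define
$$t=\frac x{A-x},\qquad\zeta=\sqrt{A^2-x^2-t^2\|y\|^2},\qquad\bar z=\Big(x,\frac{\zeta}{tA^3},y\Big).$$
Then $t\nabla_z\ell(\bar z,\theta)=(x,-\zeta,-ty)$ has norm $A$. Put
$$V(\theta)=\bar z-t\nabla_z\ell(\bar z,\theta)=\Big(0,\ \zeta+\frac\zeta{tA^3},\ (1+t)y\Big).$$
Since $\|\bar z\|\le\sqrt6$, both $\bar z$ and $V(\theta)$ lie in $\mathcal Z$.

By concavity, $\bar z$ maximizes $\ell(\cdot,\theta)$ on the ball of radius $A$ around $V(\theta)$. Every distribution within $W_2$-distance $A$ of $\delta_{V(\theta)}$ has its mean in this ball. By Jensen's inequality, the robust risk of $\theta$ is therefore $\ell(\bar z,\theta)$.

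Moreover, $\nabla_\theta\ell(\bar z,\theta)=0$. So the robust risk of any $\theta'$ is at least $\ell(\bar z,\theta')\ge\ell(\bar z,\theta)$. Thus $\theta$ is the robust minimizer for the reference $\delta_{V(\theta)}$, which proves $G=F$.

It remains to check (A3). On $\Theta$, with absolute constants:

- $t$, $\partial_xt$ and $\nabla\zeta$ are $O(1/A)$;
- $\zeta\le A$;
- $1/(tA^3)=1/(xA^2)-1/A^3$ and its derivative are $O(1/A^2)$.

Hence $V(x,y)-(0,0,y)$ is $O(1/A)$-Lipschitz. The Lipschitz constant of $V\circ F$ is at most $p'+O((4+p')/A)$, which is at most $q$ for large $A$. ∎

On these instances, a deployment can be simulated by one evaluation of $F$. The bound on $|\ell|$ shows that $\bar\lambda$ can be chosen in terms of $A$ alone.

### C.1 Proof of Theorem 2(a)

We hide the solution in one of $M$ intervals. Learning on which side of a given interval it lies will cost about $N$ queries there.

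Let $T$ be the integer part of the budget in the theorem, and set
$$p=q^2,\qquad\alpha=\Delta^{1/2},\qquad M=\lfloor\Delta^{-1/3}\rfloor,\qquad N=\Big\lfloor\frac{\ln(1/\Delta)}{3\ln(1/p)}\Big\rfloor,\qquad n=\Big\lceil\frac{8T}{\Delta^{2}}\Big\rceil.$$
For small $\Delta$,
$$p^{N-1}\alpha>(5N+1)\Delta,\qquad3M\alpha\sqrt N\le\frac{q-p}2,\qquad8M\Delta\le1,\qquad3^{2T/N}\le\frac M4 .\tag{11}$$
The first inequality uses $p^N\ge\Delta^{1/3}$. The last uses $2T/N\le(0.3+o(1))\ln(1/\Delta)$ and $0.3\ln3<1/3$.

**The instance.** Let $Y$ be the unit ball of pairs $y=(y^0,y^1)$ with $y^0,y^1\in\mathbb R^{N\times n}$. Divide $[1,2]$ into $M$ equal closed cells $I_1,\dots,I_M$. The *home cell* of $x$ is the first cell containing it. Put
$$\chi_j(x)=\big(1-2M\operatorname{dist}(x,I_j)\big)_+ .$$
At each $x$, at most one $\chi_j$ of each parity is positive.

Choose $j^*\in[M]$ and indices $i_{j,k}\in[n]$, for $j\in[M]$ and $k\in[N]$, independently and uniformly. Let $e_{j,k}\in\mathbb R^{N\times n}$ be the coordinate vector at position $(k,i_{j,k})$. With $\varphi(s)=\min\{(s-\Delta)_+,\alpha\}$, define
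$$c_j(u)=\alpha e_{j,1}+p\sum_{k=1}^{N-1}\varphi(\langle e_{j,k},u\rangle)\,e_{j,k+1}.$$
Each $c_j$ is $p$-Lipschitz and has norm at most $\alpha\sqrt N$. Define $c=(c^0,c^1)$ by
$$c^b(x,y)=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\chi_j(x)\,c_j(y^b).$$
This map is $p$-Lipschitz in $y$ and $3M\alpha\sqrt N$-Lipschitz in $x$. By (11), it takes values in $Y$ and is $p'$-Lipschitz for $p'=(p+q)/2$.

Let $s(x)$ equal $1$ to the left of $I_{j^*}$, equal $-1$ to its right, and interpolate linearly on it. Set
$$f(x,y)=x+s(x)\big(4\Delta-\|c(x,y)-y\|\big)_+ .\tag{12}$$
Its Lipschitz constant is at most $3+8M\Delta\le4$. It moves $x$ toward the midpoint of $I_{j^*}$ by at most half a cell, so it takes values in $[1,2]$. Lemma C.1 therefore applies to $F=(f,c)$.

**Two properties.** First, if the home cell of $x$ is not $j^*$, then $|s(x)|=1$ and
$$r(x,y)\ge\max\{\|c-y\|,\ 4\Delta-\|c-y\|\}\ge2\Delta.$$
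So a successful output must have home cell $j^*$.

Second,
$$\langle e_{j,N},u\rangle\le\Delta\quad\Longrightarrow\quad\|c_j(u)-u\|\ge4\Delta.\tag{13}$$
To see this, suppose the norm is below $4\Delta$, and put $m_k=\langle e_{j,k},u\rangle$. Then $m_1>\alpha-4\Delta$ and $m_{k+1}>p\min\{m_k-\Delta,\alpha\}-4\Delta$. Induction gives $m_k\ge p^{k-1}\alpha-5k\Delta$, so $m_N>\Delta$ by (11).

**A simulated oracle.** A query $(x,y)$ *touches* cell $j$ if $\chi_j(x)>0$. Each query touches at most two cells, including its home cell. A cell is *open* from its $(N+1)$-th touch onward.

On the $k$-th touch of $j$, the simulated oracle replaces $c_j$ by its terms along $e_{j,1},\dots,e_{j,\min\{k,N\}}$. It forms $c$ from these truncated maps. It returns $f=x$ if the home cell is not open, and otherwise uses (12).

Call a query *lucky* if, for some $j$, it is the $k$-th touch of $j$ and $\langle e_{j,l},y^{j\bmod2}\rangle>\Delta$ for some $k\le l\le N$. On a query that is not lucky, the omitted terms vanish. If in addition its home cell is not open, (13) shows that the true value of $f$ is $x$. Hence the true and simulated runs agree unless the simulated run contains a lucky query.

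In the simulated run, $i_{j,l}$ is not used before the $l$-th touch of $j$ is answered. So when the $k$-th touch is made, each $i_{j,l}$ with $l\ge k$ is uniform given the history. A point of $Y$ has at most $\Delta^{-2}$ entries above $\Delta$. The probability of any lucky query is thus at most $2T/(n\Delta^2)\le1/4$.

**Counting.** Fix the algorithm's randomness and all indices $i_{j,k}$. A simulated answer depends on $j^*$ only when the home cell $j$ is open. It is then determined by whether $j<j^*$, $j=j^*$ or $j>j^*$.

At most $2T/N$ cells become open in any run. So as $j^*$ varies, there are at most $3^{2T/N}\le M/4$ transcripts, and at most that many outputs. The simulated output therefore has home cell $j^*$ with probability at most $1/4$.

Altogether, the true run succeeds with probability at most $1/2$ on the random instance. By averaging, the same holds for some fixed instance. Its dimension $d=1+2Nn$ is polynomial in $1/\Delta$. ∎

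### C.2 Proof of Theorem 2(b) and (c)

We use the following consequence of [9]. For each $n\ge3$ there is a constant $M_0$ such that every deterministic algorithm for finding $\|\Psi(y)-y\|\le\delta$, given an $M_0$-Lipschitz self-map $\Psi$ of an $n$-dimensional cube, needs $\Omega(\delta^{-(n-2)})$ evaluations in the worst case.

Take $n=d-1$ and let $Y$ be a cube inside the unit ball. Following [1], damp the map by setting
$$c=(1-\nu)y+\nu\Psi(y),\qquad\nu=\min\Big\{1,\frac{q-1}{2M_0}\Big\},\qquad f\equiv1.$$
Then $c$ is $(1+q)/2$-Lipschitz, so Lemma C.1 applies. Any $\Delta$-stable point satisfies $\|\Psi(y)-y\|\le\Delta/\nu$. This proves (b).

For (c), apply Lemma C.1 with $Y=\{0\}$. Under $f(x)=\Pi_{[1,2]}(9/2-2x)$, every start other than $3/2$ reaches the cycle $\{1,2\}$. Under $f(x)=x$, every decision is stable. ∎

## D Deferred Proofs Related to Suboptimality Guarantees

*Proof of Theorem 3.* Lemma A.1(b) gives $\|\nabla_vg_\lambda\|=2\lambda\|u_\lambda\|\le L_z$ on $\mathcal Z$ for $\lambda>0$, and $g_0$ is constant in $v$. By (2) and (A3),
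$$|J_\eta(\theta)-J_{\eta'}(\theta)|\le\epsilon L_z\|\eta-\eta'\|.$$
Fix $\theta\in\Theta$ and put $X=\|\theta-G(\eta)\|$, so that $\|\theta-\eta\|\le X+\Delta$. Quadratic growth gives
$$J_\theta(\theta)\ge J_\eta(G(\eta))+\frac\gamma2X^2-\epsilon L_z(X+\Delta)\ge J_\eta(G(\eta))-\frac{\epsilon^2L_z^2}{2\gamma}-\epsilon L_z\Delta .$$
Finally, $J_\eta(\eta)\le J_\eta(G(\eta))+L_\theta\Delta$. Combining the two inequalities proves the claim. ∎
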